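\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZM}{Z^{\mathrm{M}}}
\newcommand{\ZG}{Z^{\mathrm{GW}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{In vitro bactericidal potency\\ without synchronous generations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bogdanov, Kevei, Szalai and Virok estimate the potency of an antibiotic
from the total number of live and dead bacteria, assuming that
generations are synchronous. We determine how much this assumption can
matter. Let the generation times be independent, with a common new
better than used (NBU) distribution that the antibiotic does not affect.
Let each cell independently divide with probability $m/2$, and die
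otherwise. Suppose that without treatment the mean population doubles
$n$ times, $n$ an integer. We prove that the total count then lies, in the
increasing concave order, between the counts of the Markov birth--death
process and of the Galton--Watson process with the same untreated growth.
This gives the exact set of values of $m$ compatible with the treated and
untreated means. The concentration at which the synchronous model reports
$m=1$ never exceeds the minimal inhibitory concentration (MIC). For
$m(c)=2/(1+\alpha c^\beta)$ it falls short by a factor less than
$(1+2/(n+1))^{1/\beta}$, and the constant $2$ is best possible.
The proof uses a convex comparison of age-dependent and Markov branching
processes, and the fact, also proved here, that the distribution function
of an NBU renewal count crosses every Poisson distribution function at
most once.
\end{abstract}

\section{Introduction}

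The potency of an antibiotic is commonly summarized by its minimal
inhibitory concentration (MIC). When growth is measured by quantitative
PCR (qPCR), dead cells are counted together with live ones, so a model is
needed to tell which genome count corresponds to the MIC.

Bogdanov et al.~\cite{BKSV} use a Galton--Watson process in which a cell
divides with probability $m/2$ and dies otherwise. The offspring mean
depends on the concentration $c$ through
\begin{equation} \label{eq:hill}
m(c)=\frac{2}{1+\alpha c^\beta}, \qquad \alpha,\beta>0,
\end{equation}
and the MIC is the solution of $m(c)=1$. The number $n$ of generations is
obtained from a freely growing culture. In their model the MIC is the
concentration at which the mean genome count is $1+n/2$ times the
inoculum.

This calibration relies on all cells dividing at the same moments. Real
generation times are random, and their distribution is not measured in
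the assay. In the present paper we ask how wrong the calibration can be.
More precisely, among all generation time distributions which produce the
same untreated growth, which ones give the largest and the smallest genome
count under treatment?

We work with a Bellman--Harris process \cite{BH} in which the antibiotic
decides whether a cell divides, but not when. For the lower bound we
assume that the generation time is \emph{new better than used} (NBU): a
cell of positive age waits stochastically no longer for its division than a
newborn cell. The initial cells may have any age distribution.
Let $Z$ be the total number of live and dead cells, and suppose that
without treatment its mean grows by the factor $2^n$, $n$ an integer. Our
main result, Proposition \ref{prop:main}, states that
\begin{equation} \label{eq:intro}
\E\phi\big(\ZM(n\log 2)\big)\le \E\phi(Z)\le \E\phi\big(\ZG(n)\big)
\end{equation}
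for every nondecreasing concave $\phi$, every $m$ and every inoculum
size. Here $\ZG$ is the count in the model of \cite{BKSV}, and $\ZM$ is
the count in the Markov model with standard exponential lifetimes.
The choice $\phi=\log_2$ places the mean qPCR dose response curve between
the curves of these two models. Under \eqref{eq:hill} we also find the
exact worst case error of the rule $1+n/2$. For $n=10$ it is a factor of
about $1.174^{1/\beta}$. Without the NBU assumption the factor can exceed
$10^{1/\beta}$.

The cumulative count of the Markov model goes back to Kendall
\cite{Kendall1}, and Coates et al.~\cite{Coates} applied birth--death
processes to antibiotic treatment. Kendall \cite{Kendall2} also observed
that gamma distributed generation times reduce the fluctuations of an
untreated population. Olay\'e et al.~\cite{Olaye} use large time
fluctuations to estimate the lifetime distribution. Jensen type
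inequalities between population growth and divisions along a lineage can be
found in Garc\'{\i}a-Garc\'{\i}a et al.~\cite{GGL}, and our upper bound
for the mean is of this type. We know of no earlier distributional
comparison such as \eqref{eq:intro}, or Proposition \ref{prop:cx} below,
which holds at finite times, with deaths, over a nonparametric class of
lifetimes.

Closest to our lower bound are the Poisson comparisons of reliability
theory, see Marshall and Proschan \cite{MP} and Barlow and Proschan
\cite[Chapter 6]{BP}. An NBU renewal count has variance at most its mean,
and it is stochastically smaller than the Poisson variable with the same
mass at zero. Brown and Greig \cite{BG} obtained Poisson approximations for
NBU renewal processes from monotone Palm couplings. Daly \cite{Daly}
showed that monotonicity of this kind implies convex domination by the
Poisson law of the same mean. For \eqref{eq:intro} we need the Poisson law
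with the same exponential moment instead.
Proposition \ref{prop:cross} compares an NBU renewal count with all
Poisson laws at once, and it implies the variance bound, the stochastic
bound and the convex domination.

Section \ref{sect:model} describes the model, and Section \ref{sect:comp}
contains the comparison results. We apply them to the offspring mean in
Section \ref{sect:est} and to the MIC in Section \ref{sect:mic}.
Numerical values follow in Section \ref{sect:num}. All proofs are
postponed to the Appendix.

\section{The theoretical model} \label{sect:model}

Fix $m\in[0,2]$, and put $p=m/2$, $q=1-p$. At the end of its lifetime a
cell divides with probability $p$ and dies with probability $q$. The
lifetime of a cell born during the experiment has distribution function
$F$, while the remaining lifetime of an initial cell has distribution
function $G$. Both distributions are concentrated on $(0,\infty)$, and
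neither depends on $m$. All lifetimes and fates are independent.

Let $Z(t)$ be the number of live and dead cells at time $t$, starting from
one cell. For an inoculum of $x_0$ cells the count $Z_{x_0}(t)$ is the sum
of $x_0$ independent copies of $Z(t)$. The count increases by one at each
division and does not change at a death. In particular, it is irrelevant
when a cell that fails to divide actually dies.

Write $\overline F=1-F$ and $\overline G=1-G$. For the lower bounds we use
the ageing condition
\begin{equation} \label{eq:A} \tag{A}
\overline F(s+x)\le \overline F(s)\overline F(x), \qquad
\overline G(s+x)\le \overline G(s)\overline F(x), \qquad s,x\ge0 .
\end{equation}
The first inequality is the NBU property. It holds for constant,
geometric and shifted exponential lifetimes, and for gamma and Weibull
lifetimes with shape parameter at least $1$. If $F$ is NBU, then the
second inequality holds for $G=F$. More generally, it holds if the initial
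ages are drawn from any distribution $\rho$ on
$\{b:\overline F(b)>0\}$, since then
\[
\overline G(x)=\int \frac{\overline F(b+x)}{\overline F(b)}\,\rho(db).
\]
A deterministic lag common to all initial cells only shifts the time.

Let $T_1,T_2,\ldots$ be independent, $T_1$ having distribution $G$ and the
others $F$. The renewal count
\[
L(t)=\max\{k\ge0: T_1+\ldots+T_k\le t\}
\]
is the number of divisions along a fixed line of descent of an untreated
population.

\begin{lemma} \label{lemma:mean}
For every $t\ge0$
\begin{equation} \label{eq:mean}
\E Z(t)=1+\frac12\sum_{k=1}^\infty m^k\,\p(L(t)\ge k)<\infty .
\end{equation}
In particular, for $m=2$ the mean equals $R:=\E\,2^{L(t)}$.
\end{lemma}

We call $R$ the \emph{untreated yield}. Two cases are of special interest,
and both satisfy \eqref{eq:A}. If all lifetimes equal $1$ and $t=n$ is an
integer, we obtain the model of \cite{BKSV}. Its count $\ZG(n)$ has mean
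\begin{equation} \label{eq:mu}
\mu_n(m)=1+\frac m2\,\frac{m^n-1}{m-1}
=\frac12+\frac{n+1}{2}\int_0^1(1-s+sm)^n\,ds,
\end{equation}
and $R=2^n$. We use \eqref{eq:mu} to define $\mu_n$ for real $n\ge0$ too.
If $F=G$ is standard exponential and $t=\tau$, we obtain a Markov
birth--death process. Its count $\ZM(\tau)$ has mean
\begin{equation} \label{eq:nu}
\nu_\tau(m)=1+\frac m2\,\frac{e^{(m-1)\tau}-1}{m-1}
=1+\frac m2\int_0^\tau e^{(m-1)s}\,ds,
\end{equation}
and $R=e^\tau$. At $m=1$ the quotients are understood as limits.

\section{Comparison with the two classical models} \label{sect:comp}

We start with a single line of descent. Put
\[
\pi_j(\lambda)=e^{-\lambda}\frac{\lambda^j}{j!}, \qquad
\Gamma_k(\lambda)=\sum_{j\ge k}\pi_j(\lambda).
\]

\begin{proposition} \label{prop:cross}
Assume \eqref{eq:A}. For all $t\ge0$, $\lambda\ge0$ and $k\ge1$
\[
\p(L(t)\ge k)\le\Gamma_k(\lambda)
\quad\text{implies}\quad
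\p(L(t)\ge k+1)\le\Gamma_{k+1}(\lambda).
\]
\end{proposition}

Starting from $k=1$ with $\lambda=-\log\overline G(t)$ we recover the
classical stochastic bound mentioned in the Introduction. With
$\lambda=\E L(t)$ the cut criterion \cite[Section 3.A]{SS} gives convex
domination by the Poisson law. Our application needs $\lambda=\log R$.

Next we compare the whole population with the Markov model of the same
mean.

\begin{proposition} \label{prop:cx}
Assume \eqref{eq:A}, and let $m\in(0,2]$, $t\ge0$. There is a unique
$\tau\in[0,\infty)$ such that $\E Z(t)=\nu_\tau(m)$. It satisfies
$\tau\ge\log R$, and
\[
\E\phi(Z(t))\le\E\phi\big(\ZM(\tau)\big)
\]
for every convex function $\phi$ on the positive integers.
\end{proposition}

For $m=2$ this says that the size of a binary fission process with NBU
lifetimes is, at every time, smaller in the convex order than the
geometric variable on $\{1,2,\ldots\}$ with the same mean.

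For $m<2$ it is essential that dead cells are counted. Take unit
lifetimes, $t=1$ and $m=3/2$. The number $X$ of live cells has mean $3/2$,
and $\E(1-X)_+=\p(X=0)=1/4$. At the time when the Markov model has $3/2$
live cells on average, it is extinct with probability
$q(3/2-1)/(3p/2-q)=1/7$ only. So the analogue of Proposition
\ref{prop:cx} for live cells is false.

The following is our main result.

\begin{proposition} \label{prop:main}
Let $m\in[0,2]$, $t\ge0$, $x_0\ge1$, and let $\phi$ be a nondecreasing
concave function on the positive integers.
\begin{enumerate}
\item[(i)] If \eqref{eq:A} holds, then
$\E\phi(Z_{x_0}(t))\ge\E\phi\big(\ZM_{x_0}(\log R)\big)$.
\item[(ii)] For arbitrary $F$ and $G$, if $n$ is an integer with
$R\le2^n$, then
$\E\phi(Z_{x_0}(t))\le\E\phi\big(\ZG_{x_0}(n)\big)$.
\end{enumerate}
\end{proposition}

When $R=2^n$ both bounding processes satisfy \eqref{eq:A} and have
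untreated yield $R$, so neither bound can be improved. Part (ii) remains
valid if the antibiotic also makes the lifetimes stochastically longer,
since this only decreases $\E\,2^{L(t)}$.

\section{Estimation of the offspring mean} \label{sect:est}

From now on $t$ is fixed and $R>1$. We write $n=\log_2R$, which need not
be an integer, and $\mu=\E Z(t)$. By the integral forms in \eqref{eq:mu}
and \eqref{eq:nu}, the functions $\mu_n$ and $\nu_{n\log2}$ are increasing
homeomorphisms of $[0,2]$ onto $[1,2^n]$. Denote their inverses by
$\psi_n$ and $\chi_n$, respectively.

\begin{proposition} \label{prop:set}
\begin{enumerate}
\item[(i)] For arbitrary $F$ and $G$ we have $\mu\le\mu_n(m)$, and under
\eqref{eq:A} also $\mu\ge\nu_{n\log2}(m)$. Thus under \eqref{eq:A}
\begin{equation} \label{eq:set}
m_-:=\psi_n(\mu)\le m\le\chi_n(\mu)=:m_+ .
\end{equation}
\item[(ii)] Conversely, let $n\ge1$ be an integer, $\mu\in(1,2^n)$, and
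let $m$ satisfy \eqref{eq:set}. Then there are an NBU distribution $F=G$
and a time $t$ for which $R=2^n$ and $\E Z(t)=\mu$.
\end{enumerate}
\end{proposition}

The synchronous model reports the value $m_-$. Hence it can overestimate,
but never underestimate, the probability that a cell is killed.

Both endpoints can be estimated. As in \cite{BKSV}, a well gives the cycle
threshold (Ct) value
\[
C=a-\log_2Z_{x_0}(t)+\varepsilon,
\]
where $a$ is an unknown constant, and the errors are independent
$N(0,\sigma_\varepsilon^2)$ variables, independent of the populations,
$\sigma_\varepsilon>0$. Take three groups of $N$ independent wells:
treated wells, untreated wells, and wells containing only the inoculum.
Denote their average Ct values by $\overline C$, $\overline C_0$ and
$\overline C_*$, and put
\[
\widehat n=\overline C_*-\overline C_0,\quad
\log_2\widehat\mu=\overline C_*-\overline C,\quad
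\widehat m_-=\psi_{\widehat n}(\widehat\mu),\quad
\widehat m_+=\chi_{\widehat n}(\widehat\mu).
\]
Outside the event $\{1<\widehat\mu<2^{\widehat n}\}$ the last two are
defined arbitrarily. Let $h_-(n,m)=\log_2\mu_n(m)$ and
$h_+(n,m)=\log_2\nu_{n\log2}(m)$.

\begin{proposition} \label{prop:clt}
Assume \eqref{eq:A} and $m\in(0,2)$. If $N\to\infty$ and
$\sqrt N/x_0\to0$, then
\[
\sqrt N(\widehat m_\pm-m_\pm)\stackrel{\mathcal D}{\longrightarrow}
N(0,\sigma_\pm^2),\qquad
\sigma_\pm^2=2\sigma_\varepsilon^2\,
\frac{1-\partial_nh_\pm+(\partial_nh_\pm)^2}{(\partial_mh_\pm)^2},
\]
where the derivatives are taken at $(n,m_\pm)$.
\end{proposition}

Let $z$ be the $1-\gamma/2$ quantile of the standard normal law. By
\eqref{eq:set} the interval
$[\widehat m_--z\sigma_-/\sqrt N,\ \widehat m_++z\sigma_+/\sqrt N]$
contains $m$ with asymptotic probability at least $1-\gamma$, for each
pair $F,G$ satisfying \eqref{eq:A}. The same is true with consistent
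estimators in place of $\sigma_\pm$.

\section{The minimal inhibitory concentration} \label{sect:mic}

Let $m(c)$ be continuous and strictly decreasing, with $m(0)=2$ and
$m(\infty)=0$. The population dies out almost surely if and only if
$m(c)\le1$, whatever the lifetimes are. So the MIC is still the solution
$\vartheta$ of $m(\vartheta)=1$.

By Lemma \ref{lemma:mean} the mean count $\mu(c)$ decreases continuously
and strictly from $2^n$ to $1$. As $1+n/2<2^n$, there are unique
concentrations $\vartheta_-<\vartheta_+$ such that
\[
\mu(\vartheta_-)=1+\frac n2,\qquad
\mu(\vartheta_+)=1+\frac{n\log2}{2}.
\]
The first is the concentration at which the synchronous model reports
$m=1$. Put $m_n=\chi_n(1+n/2)$, which is the root in $(1,2)$ of
\begin{equation} \label{eq:mn}
m\,\frac{2^{n(m-1)}-1}{m-1}=n,
\end{equation}
and let $\kappa_n=m_n/(2-m_n)$.

\begin{proposition} \label{prop:mic}
For arbitrary $F$ and $G$ we have $\vartheta_-\le\vartheta$, and under
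\eqref{eq:A} also $\vartheta\le\vartheta_+$. If both \eqref{eq:A} and
\eqref{eq:hill} hold, then
\begin{equation} \label{eq:mic}
1\le\left(\frac{\vartheta}{\vartheta_-}\right)^{\beta}\le\kappa_n
<1+\frac{2}{n+1}.
\end{equation}
The value $1$ is attained by the Galton--Watson model (for integer $n$),
and $\kappa_n$ by the Markov model. Moreover, $n(\kappa_n-1)\to2$ as
$n\to\infty$.
\end{proposition}

The ageing condition cannot be dropped from \eqref{eq:mic}. Let $n\ge2$ be
an integer, $t=2^{n+1}-2$, and let $F=G$ put mass $1/2$ at both $1$ and
$t+1$. Then $\p(L(t)\ge k)=2^{-k}$ for $k\le t$, and $L(t)\le t$.
Lemma \ref{lemma:mean} gives $R=1+t/2=2^n$, and
\[
\mu<1+\frac12\,\frac{m}{2-m},\qquad 0<m<2 .
\]
Under \eqref{eq:hill} we have
\begin{equation} \label{eq:odds}
\frac{m(c)}{2-m(c)}=\left(\frac{\vartheta}{c}\right)^\beta,
\end{equation}
so in this example $(\vartheta/\vartheta_-)^\beta>n$.

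In \cite{BKSV} the MIC is estimated by fitting a line to the points
$(\log c_i,\log(2/\widehat m_-(c_i)-1))$. By Proposition \ref{prop:set}
the limits of these points lie on or above the true line. Hence for two
concentrations enclosing $\vartheta$ the limit of the fitted MIC is again
at most $\vartheta$. The bound $\kappa_n$, however, concerns
$\vartheta_-$, and we do not claim it for such a fit.

\section{A numerical example} \label{sect:num}

In the experiments of \cite{BKSV} the value of $n$ is close to $10$.
Table \ref{tab:bounds} evaluates the bounds of Proposition \ref{prop:set}
for this value. Its last row is the width of the resulting band of mean Ct
values for a large inoculum.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c|c|c|c}
$m$ & 0.5 & 0.75 & 1 & 1.25 & 1.5 & 1.75\\
\hline\hline
Markov & 1.48 & 2.23 & 4.47 & 12.6 & 47.5 & 211\\
Galton--Watson & 1.50 & 2.42 & 6.00 & 21.8 & 86.0 & 314\\
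$\log_2$ of the ratio & 0.01 & 0.11 & 0.43 & 0.78 & 0.86 & 0.57
\end{tabular}
\caption{Smallest and largest mean count under \eqref{eq:A} for
$R=2^{10}$.}
\label{tab:bounds}
\end{table}

At the MIC the band is $0.43$ cycles wide. For comparison, with
$\sigma_\varepsilon=0.2$ and $N=3$, as in the simulations of \cite{BKSV},
the standard error of an average Ct value is $0.12$. So the unknown
generation time distribution can matter more than the measurement error.

Its effect on the MIC is nevertheless moderate. From \eqref{eq:mn} we get
$m_{10}\approx1.080$ and $\kappa_{10}\approx1.174$. As an illustration take
$\beta=1.12$ and $\beta=2.46$, the exponents fitted in \cite{BKSV} for
azithromycin and ciprofloxacin. The largest possible values of
$\vartheta/\vartheta_-$ are then about $1.15$ and $1.07$, well within one
step of a two-fold dilution series.

\section{Conclusion}

Among NBU generation times with untreated yield $2^n$, $n$ an integer,
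constant lifetimes give the largest genome count in the increasing concave
order, and exponential lifetimes give the smallest. This holds at every
concentration and for every inoculum size. Analyzing the same data with
these two models therefore brackets both the offspring mean and the MIC,
and the generation time distribution does not have to be estimated.

The two sides need different assumptions. The inequalities $m\ge m_-$ and
$\vartheta\ge\vartheta_-$ hold for arbitrary lifetime distributions. The
opposite bounds use \eqref{eq:A}, and they require that the antibiotic
does not slow down the cells which do divide. Condition \eqref{eq:A}
excludes heavy tailed lifetimes, and it can fail in the presence of dormant
cells or of a strongly variable initial lag. Finally, \eqref{eq:set} is
optimal for inference from the two means $R$ and $\mu$. The full
distribution of the counts may carry further information.

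\section*{Appendix}

We use the following construction. Label the potential descendants of a
cell by the vertices $v$ of the infinite binary tree, and let $|v|$ be the
generation of $v$, which is $0$ for the root. Give each vertex a lifetime,
and independently declare it open with probability $p$. Let $A_t$ be the
set of those $v$ for which the lifetimes of $v$ and of its ancestors add up
to at most $t$. Let $\cC$ be the set of those $v$ for which $v$ and all its
ancestors are open. Then $A_t$ and $\cC$ are independent, and $A_t\cap\cC$
is the set of cells that have divided by time $t$. Hence
\begin{equation} \label{eq:tree}
Z(t)=1+|A_t\cap\cC| .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lemma:mean}]
There are $2^{k-1}$ vertices in generation $k-1$, and each belongs to
$A_t\cap\cC$ with probability $p^k\,\p(L(t)\ge k)$. This gives the formula.
For $\theta>0$
\[
\p(L(t)\ge k)\le e^{\theta t}\big(\E e^{-\theta T_2}\big)^{k-1},
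\]
and $\E e^{-\theta T_2}<1/2$ for large $\theta$, so the series converges.
The last statement follows from $1+\sum_{k=1}^{l}2^{k-1}=2^l$.
\end{proof}

Propositions \ref{prop:cross} and \ref{prop:cx} are proved by revealing the
first lifetime one quantile at a time. The general idea of comparing a
process with a Markov process through a convexity property of the latter is
well known, see for instance Bergenthum and R\"uschendorf \cite{BR}.

For a bounded measurable function $x$ on $(0,1)$ write
\[
\bar x(u)=\frac1u\int_0^ux(v)\,dv,\qquad u\in(0,1].
\]
Define
\[
s(u)=\inf\{s\ge0:\overline G(s)\le u\},\qquad u\in(0,1).
\]
This function is nonincreasing, $\overline G(s(u))\le u$, and for $b\ge0$
we have $s(u)>b$ if and only if $u<\overline G(b)$. In particular, $s$ maps
the uniform law on $(0,1)$ to $G$.

\begin{lemma} \label{lemma:quant}
Assume \eqref{eq:A}, and let $T$ have distribution $F$. Let
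$H:\R\to[0,\infty)$ be nondecreasing, and put $x(u)=H(t-s(u))$. Then
\[
\E H(t-s(u)-T)\le\bar x(u)\le x(u),\qquad u\in(0,1).
\]
\end{lemma}

\begin{proof}
The second inequality holds because $x$ is nondecreasing. Let $U$ be
uniform on $(0,u)$. For $b\ge0$
\[
\p(s(U)>s(u)+b)\le\frac{\overline G(s(u)+b)}{u}
\le\frac{\overline G(s(u))}{u}\,\overline F(b)\le\overline F(b).
\]
Thus $s(U)$ is stochastically smaller than $s(u)+T$. Since
$\bar x(u)=\E H(t-s(U))$, the first inequality follows.
\end{proof}

\begin{lemma} \label{lemma:avg}
Let $x,y$ be bounded measurable functions on $(0,1)$, and let $\Theta$ be
continuous on a compact interval $I$ containing the values of $x$. Suppose
that for every $u\in(0,1)$ with $\bar y(u)>\Theta(\bar x(u))$ the function
$\Theta$ is continuously differentiable in a neighborhood of $\bar x(u)$ in
$I$, and
\begin{equation} \label{eq:tangent}
y(u)\le\Theta(\bar x(u))+\Theta'(\bar x(u))\,\big(x(u)-\bar x(u)\big).
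\end{equation}
Then $\bar y(1)\le\Theta(\bar x(1))$.
\end{lemma}

\begin{proof}
Put $W(u)=u\,[\bar y(u)-\Theta(\bar x(u))]$ and $W(0)=0$. Then $W$ is
continuous on $[0,1]$. Suppose that $W(1)>0$, and let $u_0$ be the largest
zero of $W$. On $(u_0,1)$ the function $W$ is positive, hence locally
Lipschitz. Since $u\,\bar x'=x-\bar x$ almost everywhere,
\eqref{eq:tangent} gives
\[
W'=y-\Theta(\bar x)-\Theta'(\bar x)(x-\bar x)\le0
\]
almost everywhere on $(u_0,1)$. Therefore $W(1)\le W(u_0)=0$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cross}]
For $k\ge1$ the function $\Gamma_k$ is an increasing homeomorphism of
$[0,\infty]$ onto $[0,1]$, with $\Gamma_k'=\pi_{k-1}$. Therefore
$\Theta_k=\Gamma_{k+1}\circ\Gamma_k^{-1}$ is an increasing homeomorphism of
$[0,1]$. It is continuously differentiable on $(0,1)$, and
$\Theta_k'(\Gamma_k(\lambda))=\lambda/k$. It suffices to prove
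\begin{equation} \label{eq:claim}
\p(L(t)\ge k+1)\le\Theta_k\big(\p(L(t)\ge k)\big).
\end{equation}
We fix $F$ and use induction on $k$, simultaneously for all $t\ge0$ and all
$G$ satisfying \eqref{eq:A}. Note that $G=F$ is one of them. The argument
below covers both the case $k=1$ and the induction step.

Let $F_j$ be the $j$-fold convolution of $F$, with
$F_0=\mathbf 1_{[0,\infty)}$, and put
\[
x(u)=F_{k-1}(t-s(u)),\qquad y(u)=F_k(t-s(u)).
\]
Then $\bar x(1)=\p(L(t)\ge k)$ and $\bar y(1)=\p(L(t)\ge k+1)$, so we only
have to check the condition of Lemma \ref{lemma:avg}. Lemma
\ref{lemma:quant}, applied to $F_k$ and to $F_{k-1}$, gives
\[
\bar y(u)\le y(u)\le\bar x(u).
\]
Fix $u$ with $\bar y(u)>\Theta_k(\bar x(u))$. Then $0<\bar x(u)<1$, so
$\bar x(u)=\Gamma_k(\lambda)$ for some $\lambda\in(0,\infty)$, and
\[
\Gamma_{k+1}(\lambda)<y(u)\le\Gamma_k(\lambda).
\]
Define $z_0\in(0,\lambda)$ by $\Gamma_k(z_0)=\Gamma_{k+1}(\lambda)$. Then
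$y(u)=\Gamma_k(z)$ for some $z\in(z_0,\lambda]$. Since $y(u)>0$, we have
$s(u)\le t$. Furthermore,
\[
x(u)\ge\Gamma_{k-1}(z).
\]
Indeed, for $k=1$ both sides equal $1$. For $k\ge2$ this is
\eqref{eq:claim} for $k-1$, with $G=F$ and at time $t-s(u)$. Consequently
\eqref{eq:tangent} follows once we show that
\[
D(z):=\Gamma_{k+1}(\lambda)-\Gamma_k(z)
+\frac\lambda k\big(\Gamma_{k-1}(z)-\Gamma_k(\lambda)\big)\ge0,
\qquad z\in[z_0,\lambda].
\]
The derivative
\[
D'(z)=\pi_{k-1}(z)\left(\frac{(k-1)\lambda}{kz}-1\right)
\]
can change sign only from positive to negative, so the minimum of $D$ is
attained at an endpoint. At the endpoints
\[
D(\lambda)=-\pi_k(\lambda)+\frac\lambda k\pi_{k-1}(\lambda)=0,\qquad
D(z_0)=\frac\lambda k\big(\pi_{k-1}(z_0)-\pi_k(\lambda)\big).
\]
To determine the sign of $D(z_0)$, put $\pi_{-1}=0$ and consider
\[
r_j=\frac{\pi_{j-1}(z_0)}{\pi_j(\lambda)}
=\frac{e^{\lambda-z_0}}{z_0}\,j\left(\frac{z_0}{\lambda}\right)^j,
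\qquad j\ge0 .
\]
By the definition of $z_0$, the average of $r_j$ with weights
$\pi_j(\lambda)$ equals $1$ over $\{j>k\}$, and hence also over
$\{j\le k\}$. So there are $i\le k<j$ with $r_i\ge1$ and $r_j\ge1$. The
sequence $(r_j)$ is unimodal, therefore $r_k\ge1$. This means
$D(z_0)\ge0$, and the proof is complete.
\end{proof}

For Proposition \ref{prop:cx} we need a property of the Markov model. Fix
$m\in(0,2]$. The map $\tau\mapsto\nu_\tau(m)$ has derivative
$pe^{(m-1)\tau}>0$, and its range is $[1,\nu_\infty)$, where
$\nu_\infty=\infty$ for $m\ge1$ and $\nu_\infty=q/(1-m)$ for $m<1$. For
$r=\nu_\tau(m)$ let $V_r,V_r'$ be independent copies of $\ZM(\tau)$. Let
$\cK$ be the class of convex functions on the positive integers with
bounded increments $\Delta\phi(j)=\phi(j+1)-\phi(j)$.

\begin{lemma} \label{lemma:markov}
For $\phi\in\cK$ the function $\Phi(r)=\E\phi(V_r)$ is convex and
continuously differentiable on $[1,\nu_\infty)$, and
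\begin{equation} \label{eq:back}
q\phi(1)+p\,\E\phi(V_r+V_r')=\Phi(r)+\Phi'(r)\,(q+mr-r).
\end{equation}
\end{lemma}

\begin{proof}
Let $X(\tau)$ be the number of live cells in the Markov model, so that
$\E X(\tau)=e^{(m-1)\tau}$. The count $\ZM$ jumps by one at rate $pX$. With
$r=\nu_\tau(m)$ the forward and the backward equations read
\begin{equation} \label{eq:kolm}
\begin{split}
\frac{d}{d\tau}\E\phi\big(\ZM(\tau)\big)
&=p\,\E\big[X(\tau)\,\Delta\phi(\ZM(\tau))\big]\\
&=q\phi(1)+p\,\E\phi(V_r+V_r')-\E\phi(V_r).
\end{split}
\end{equation}
All these expectations are finite and continuous in $\tau$, because
$X\le\ZM$ and $\ZM$ is dominated by a Yule process. For $\phi(j)=j$ we get
$dr/d\tau=p\,\E X(\tau)=q+mr-r$. Dividing \eqref{eq:kolm} by this, we see
that $\Phi$ is continuously differentiable, that \eqref{eq:back} holds, and
that
\begin{equation} \label{eq:Phi'}
\Phi'(r)=\E\,\Delta\phi(\widetilde Z(\tau)),
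\quad\text{where}\quad
\p(\widetilde Z(\tau)=j)=
\frac{\E[X(\tau)\mathbf 1\{\ZM(\tau)=j\}]}{\E X(\tau)} .
\end{equation}

As $\Delta\phi$ is nondecreasing, it remains to show that
$\widetilde Z(\tau)$ is stochastically nondecreasing in $\tau$. This is a
form of the spine decomposition, cf.~\cite{LPP}, and we verify it directly.
For $w\in(0,1)$ let $g(\tau)=\E w^{\ZM(\tau)}$. By \eqref{eq:kolm}
\[
g'(\tau)=p(w-1)\,\E\big[X(\tau)w^{\ZM(\tau)}\big]
=qw+pg(\tau)^2-g(\tau).
\]
Hence $g''=(mg-1)g'$ and $g'(0)=pw(w-1)$. Solving for $g'$ we obtain
\[
\E w^{\widetilde Z(\tau)}
=w\exp\left\{m\int_0^\tau(g(s)-1)\,ds\right\}.
\]
Thus $\widetilde Z(\tau)$ is distributed as
$1+\sum_{i:s_i\le\tau}\zeta_i$, where $(s_i)$ is a Poisson process of rate
$m$, and given this process the $\zeta_i$ are independent and distributed
as $\ZM(s_i)$. This sum is nondecreasing in $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cx}]
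Since $\p(L(t)\ge k)\to0$, Lemma \ref{lemma:mean} shows that
$\E Z(t)\in[1,\nu_\infty)$. So $\tau$ exists and is unique.

Put $d_k=\p(L(t)\ge k)-\Gamma_k(\log R)$. Applying \eqref{eq:mean} to our
process and to the Markov model, we get
\[
\E Z(t)-\nu_{\log R}(m)=\frac12\sum_{k\ge1}p^k\,2^kd_k,
\qquad \sum_{k\ge1}2^kd_k=0 .
\]
By the second equality there is a smallest $k_0\ge1$ with $d_{k_0}\le0$.
By Proposition \ref{prop:cross} we have $d_k\le0$ for all $k\ge k_0$. Hence
$p^kd_k\ge p^{k_0}d_k$ for every $k$, and so
$\E Z(t)\ge\nu_{\log R}(m)$. This proves $\tau\ge\log R$.

For the convex comparison we truncate \eqref{eq:tree}, and put
\[
Z^{[k]}(t)=1+\big|\{v\in A_t\cap\cC:|v|<k\}\big| .
\]
We write $Z_F^{[k]}$ for this variable when $G=F$. We show by induction on
$k$ that
\begin{equation} \label{eq:ind}
\E\phi\big(Z^{[k]}(t)\big)\le\Phi\big(\E Z^{[k]}(t)\big)
\end{equation}
for all $\phi\in\cK$, all $t\ge0$, and all $G$ satisfying \eqref{eq:A}.
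For $k=0$ both sides equal $\phi(1)$.

Assume \eqref{eq:ind} for $k$, and condition on the lifetime $s$ of the
root. If $s>t$, then $Z^{[k+1]}(t)=1$. If $s\le t$, then $Z^{[k+1]}(t)$
equals $1$ with probability $q$, and with probability $p$ it is the sum of
two independent copies of $Z_F^{[k]}(t-s)$. So its conditional mean is
$H(t-s)$, where
\[
H(h)=
\begin{cases}
1, & h<0,\\
q+m\,\E Z_F^{[k]}(h), & h\ge0 .
\end{cases}
\]
The function $H$ is nondecreasing. Its values lie in $[1,\nu_\infty)$,
because $r\mapsto q+mr$ maps this interval into itself. Put
$x(u)=H(t-s(u))$, and let $y(u)$ be the conditional mean of
$\phi(Z^{[k+1]}(t))$ for $s=s(u)$. The claim for $k+1$ is
$\bar y(1)\le\Phi(\bar x(1))$. By Lemma \ref{lemma:avg}, with $I=[1,H(t)]$
and $\Theta=\Phi$, it is enough to verify \eqref{eq:tangent} for every $u$.

If $s(u)>t$, then $x(u)=\bar x(u)=1$ and $y(u)=\phi(1)=\Phi(1)$, so equality
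holds. Otherwise put $h=t-s(u)$ and $r=\E Z_F^{[k]}(h)$, so that
$x(u)=q+mr$. By Lemma \ref{lemma:quant}
\begin{equation} \label{eq:order}
r\le\E Z_F^{[k+1]}(h)=\E H(h-T)\le\bar x(u)\le x(u).
\end{equation}
The class $\cK$ contains $\phi(\cdot+j)$ for all $j\ge1$. Thus the induction
hypothesis allows us to replace the two copies of $Z_F^{[k]}(h)$, one after
the other, by $V_r$ and $V_r'$. Together with \eqref{eq:back} this gives
\[
\begin{split}
y(u)&\le q\phi(1)+p\,\E\phi(V_r+V_r')\\
&=\Phi(r)+\Phi'(r)\big(\bar x(u)-r\big)+\Phi'(r)\big(x(u)-\bar x(u)\big)\\
&\le\Phi(\bar x(u))+\Phi'(\bar x(u))\big(x(u)-\bar x(u)\big).
\end{split}
\]
In the last step we used \eqref{eq:order} and the convexity of $\Phi$. This
is \eqref{eq:tangent}, and \eqref{eq:ind} follows.

As $k\to\infty$ we have $Z^{[k]}(t)\to Z(t)$ in $L^1$, which proves the
statement for $\phi\in\cK$. A general convex $\phi$ is the increasing limit
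of the functions in $\cK$ obtained by continuing $\phi$ linearly beyond
$j$, $j\to\infty$. Monotone convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
For $m=0$ all counts equal $x_0$, so let $m>0$.

(i) Apply Proposition \ref{prop:cx} to $-\phi$. Since $\phi$ and the paths
of $\ZM$ are nondecreasing,
\[
\E\phi(Z(t))\ge\E\phi\big(\ZM(\tau)\big)\ge\E\phi\big(\ZM(\log R)\big).
\]
The same holds for $\phi(\cdot+j)$. For $x_0>1$ we can therefore replace the
independent summands one at a time.

(ii) Use the construction \eqref{eq:tree} on a forest of $x_0$ trees, and
let $B=\{v:|v|<n\}$. Then $Z_{x_0}(t)=x_0+|A_t\cap\cC|$, while
$Y=x_0+|B\cap\cC|$ is distributed as $\ZG_{x_0}(n)$. Moreover,
\[
\E|A_t|=x_0(R-1)\le x_0(2^n-1)=|B| .
\]
By concavity $\phi(j)\le\phi(Y)+\Delta\phi(Y)(j-Y)$ for all integers
$j\ge1$, and $\Delta\phi$ is bounded and nonnegative. As $A_t$ is
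independent of $(\cC,Y)$,
\[
\E\phi(Z_{x_0}(t))-\E\phi(Y)\le
\sum_v\big(\p(v\in A_t)-\mathbf 1_B(v)\big)\,
\E\big[\Delta\phi(Y)\mathbf 1\{v\in\cC\}\big].
\]
By the symmetry of the forest the last expectation depends only on $|v|$;
call it $w_{|v|}$. If $v\in\cC$, then its parent belongs to $\cC$, so
$w_0\ge w_1\ge\ldots\ge0$. The coefficient of $w_{|v|}$ is nonpositive for
$|v|<n$ and nonnegative for $|v|\ge n$. Hence the sum is at most
$w_n(\E|A_t|-|B|)\le0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:set}]
(i) The case $m=0$ is trivial. For $m>0$ the lower bound is the inequality
$\tau\ge\log R$ of Proposition \ref{prop:cx}. For the upper bound,
\eqref{eq:mean} gives $\mu=\E\mu_{L(t)}(m)$. The derivative of
$y\mapsto\mu_{\log_2y}(m)$ is a positive constant times $y^{\log_2m-1}$, so
this function is concave on $[1,\infty)$. Jensen's inequality for
$2^{L(t)}$ yields $\mu\le\mu_n(m)$.

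(ii) By assumption $\nu_{n\log2}(m)\le\mu\le\mu_n(m)$. If $\mu=\mu_n(m)$, take
the Galton--Watson model. Otherwise, for $b\in(0,1]$ let $F=G$ be the law of
$1-b+b\xi$, where $\xi$ is standard exponential. This law is NBU, and its
Laplace transform at $2$ is $e^{-2(1-b)}/(1+2b)\le1/3$. The corresponding
renewal count satisfies
\begin{equation} \label{eq:dom}
\p(L_b(t)\ge k)=\Gamma_k\!\left(\frac{(t-k(1-b))_+}{b}\right)
\le e^{2t}3^{-k}.
\end{equation}
Thus the treated and the untreated means are jointly continuous in $(b,t)$.
The untreated mean equals $1$ for $t\le1-b$, and then increases strictly to
infinity. So it equals $2^n$ at a unique time $t_b$, which depends
continuously on $b$. The treated mean $M(b)$ at time $t_b$ is continuous on
$(0,1]$, and $M(1)=\nu_{n\log2}(m)\le\mu$.

Let $b\to0$. Then $L_b(n+1/2)\to n$ in probability, and by \eqref{eq:dom}
also $\E\,2^{L_b(n+1/2)}\to2^n$. If $t_b\ge n+1/2$, then
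$L_b(t_b)\ge L_b(n+1/2)$. If $t_b<n+1/2$, then
\[
\p\big(L_b(t_b)\ne L_b(n+1/2)\big)\le\E\,2^{L_b(n+1/2)}-2^n .
\]
It follows that $\p(L_b(t_b)\ge n)\to1$, and \eqref{eq:mean} gives
$\liminf_{b\to0}M(b)\ge\mu_n(m)>\mu$. Hence $M(b)=\mu$ for some $b$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
By Proposition \ref{prop:cx} the variance of $Z(t)$ is finite. The variable
$U=Z_{x_0}(t)/(x_0\mu)$ satisfies $\E U=1$, $\E(U-1)^2=O(1/x_0)$ and
$U\ge1/\mu$. From the last bound
\[
|\log U|\le\mu|U-1|,\qquad |\log U-(U-1)|\le\frac{\mu^2}{2}(U-1)^2 .
\]
So both the mean and the variance of $\log U$ are $O(1/x_0)$. The average of
$N$ independent copies of $\log U$, multiplied by $\sqrt N$, therefore has
second moment $O(N/x_0^2+1/x_0)$, which tends to $0$. The same applies to
the untreated wells. Only the measurement errors remain, and
$\sqrt N(\widehat n-n,\ \log_2\widehat\mu-\log_2\mu)$ converges to a
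centered normal vector with covariance matrix
\[
\sigma_\varepsilon^2\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]
Since $1<\mu<2^n$, we have $m_\pm\in(0,2)$. By \eqref{eq:mu} and
\eqref{eq:nu} the functions $h_\pm$ are smooth on $(0,\infty)\times(0,2)$,
with $\partial_mh_\pm>0$. The estimators solve
$h_\pm(\widehat n,\widehat m_\pm)=\log_2\widehat\mu$ with probability tending
to one. The implicit function theorem and the delta method give the
statement.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mic}]
Proposition \ref{prop:set} with $m=1$ gives $\mu(\vartheta)\le1+n/2$, and
under \eqref{eq:A} also $\mu(\vartheta)\ge1+(n\log2)/2$. As $\mu(c)$ is
decreasing, the first assertion follows.

At $c=\vartheta_-$ the bounds \eqref{eq:set} become
$1\le m(\vartheta_-)\le m_n$. The left inequality is an equality for the
Galton--Watson model, and the right one for the Markov model. By
\eqref{eq:odds} this proves the first two inequalities in \eqref{eq:mic},
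together with the cases of equality.

The last inequality in \eqref{eq:mic} is equivalent to $m_n<1+1/(n+2)$. The
left-hand side of \eqref{eq:mn} is increasing in $m$, and at $m=1+1/(n+2)$
it equals $(n+3)(2^s-1)$, where $s=n/(n+2)\in(0,1)$. So we need
\[
2^s>\frac{2n+3}{n+3}=\frac{3+s}{3-s}.
\]
This holds because $\log\frac{3+s}{3-s}$ is strictly convex on $[0,1]$, and
it agrees with $s\log2$ at both endpoints.

Finally, $y_n=n(m_n-1)\in(0,1)$ satisfies
$(2^{y_n}-1)/y_n=1/m_n\to1$. The function $(2^y-1)/y$ is strictly
increasing and equals $1$ at $y=1$. Hence $y_n\to1$, and
$n(\kappa_n-1)=2y_n/(2-m_n)\to2$.
\end{proof}

\end{document}
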